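# Lanczos Is Nearly Optimal for Every Function of a Symmetric Matrix, up to One Extra Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method for matrix functions (Lanczos-FA) is the standard way to approximate $f(A)b$ for a symmetric matrix $A$. It is known to be nearly the best Krylov method only for special functions, such as rational and Stieltjes functions, and with constants that depend on a condition number. We show that both restrictions disappear if the competing method must handle one additional eigenvalue.

Let $f$ be any real function on the spectral interval of $A$. In exact arithmetic, the error after $k$ iterations is at most $28\|b\|_2$ times the error of the best polynomial of degree $\lfloor k/3\rfloor$ on the spectrum of $A$ together with one worst-case point of that interval. With degree $k-1$, the factor is $O(\log k)$. Against the best Krylov approximation for the given $A$ and $b$, enlarged by one coordinate, it is $\sqrt{k+1}$. Both growth rates are sharp, and the extra point cannot be dropped in general. We prove that it can be dropped in the worst case over any Hölder class, at the cost of constants depending only on the exponent. We also obtain a finite precision bound for Lipschitz functions, in which the eigenvalues are replaced by tiny intervals.

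## 1 Introduction

Let $A=\sum_{j=1}^d\lambda_ju_ju_j^{\mathsf T}$ be a real symmetric matrix with spectrum $\Lambda$ and spectral interval $\mathcal I=[\lambda_{\min},\lambda_{\max}]$. A function $f:\mathcal I\to\mathbb R$ defines the matrix
$$f(A):=\sum_{j=1}^d f(\lambda_j)u_ju_j^{\mathsf T}.$$
Gaussian sampling, spectral filtering and time integration all require vectors of the form $f(A)b$. Lanczos-FA treats every $f$ in the same way. Yet Amsel, Chen, Greenbaum, Musco and Musco [1] found that it tracks the best Krylov approximation closely and often beats methods built for one particular function. They proved a guarantee of this kind for a class of rational functions and asked about other classes. We study the question in its most general form:

> In what sense is Lanczos-FA nearly optimal when nothing is assumed about the function or about the conditioning of the matrix?

### 1.1 Krylov subspace methods

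A Krylov subspace method returns a vector in
$$\mathcal K_k(A,b):=\{p(A)b:\deg p<k\}.$$
The Lanczos algorithm computes an orthonormal basis $Q$ of this space, with first column $b/\|b\|_2$, such that $T=Q^{\mathsf T}AQ$ is tridiagonal. The eigenvalues of $T$ are the *Ritz values*.

**Definition 1.** The Lanczos-FA iterate and its error are
$$\mathsf{lan}_k(f):=Qf(T)Q^{\mathsf T}b,\qquad \mathsf{err}_k(f):=\|f(A)b-\mathsf{lan}_k(f)\|_2 .$$

Arithmetic is exact except in Section 4 and Appendix E.

### 1.2 Optimality guarantees for Krylov subspace methods

For a compact set $X\subset\mathbb R$, write
$$E_m(f;X):=\inf_{\deg p\le m}\ \sup_{x\in X}|f(x)-p(x)|.$$
Two notions of optimality are distinguished in [1]. *Near instance optimality* bounds the error by $C\min_{\deg p<ck}\|f(A)b-p(A)b\|_2$. *Near spectrum optimality* bounds it by $C\|b\|_2E_m(f;\Lambda)$, where $m$ is about $ck$.

Neither can hold for all functions. If $f$ is the characteristic polynomial of $A$, both benchmarks are zero. Lanczos-FA nevertheless makes an error whenever some Ritz value is not an eigenvalue. A valid benchmark must therefore involve values of $f$ off the spectrum. We will see that one such value at a time is enough.

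**Definition 2 (Best error with one extra point).**
$$E_m^+(f;X):=\sup_{y\in[\min X,\,\max X]}E_m\big(f;X\cup\{y\}\big).$$

The polynomial may depend on $y$, and
$$E_m(f;\Lambda)\le E_m^+(f;\Lambda)\le E_m(f;\mathcal I).$$
Unlike the right-hand side, $E_m^+$ is sensitive to clusters and outliers, since the point $y$ is just one more outlier.

For smooth functions the extra point is often cheap. If $q$ approximates $(f(x)-f(y))/(x-y)$ on $\Lambda$, then $f(y)+(x-y)q(x)$ approximates $f$ on $\Lambda\cup\{y\}$. For example, when $f(x)=1/x$ and $A$ is positive definite with condition number $\kappa$, this gives $E_{m+1}^+(f;\Lambda)\le\kappa E_m(f;\Lambda)$.

### 1.3 Existing near-optimality analyses of Lanczos-FA

The standard bound for a general function is the following [4, 17].

**Fact 3.** If $\Theta$ is the set of Ritz values, then
$$\mathsf{err}_k(f)\le2\|b\|_2E_{k-1}(f;\Lambda\cup\Theta)\le2\|b\|_2E_{k-1}(f;\mathcal I).$$

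The first bound involves $k$ points that are unknown in advance. The second ignores everything about the spectrum except its endpoints.

Sharper results require structure in $f$. For rational functions with $q$ real poles outside $\mathcal I$, near instance optimality is proved in [1] with a constant containing a product of $q$ condition numbers. Schweitzer [18] treated Stieltjes and related functions of positive definite matrices, with $c=1$ and $C=1+\kappa^2$. Chen and Persson [5] improved this to $C=\frac12(\kappa^{1/2}+\kappa^{-1/2})$ and showed that this constant is optimal. A weaker guarantee for the exponential appears in [7].

The closest precedent for Definition 2 is [1, Theorem 7]. It bounds the error for $\sqrt x$ by best approximation on $\Lambda\cup\{0\}$, with prefactor $3\kappa^2/k^{3/2}$. There, the extra point arises from a step of the proof that is specific to the square root.

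### 1.4 Our contributions

In Section 2 we prove near instance optimality and near spectrum optimality, each up to one extra eigenvalue, for every function $f:\mathcal I\to\mathbb R$. The constants do not depend on $f$, $A$ or $b$. It follows that Lanczos-FA inherits any guarantee of a deterministic matrix–vector algorithm that depends only on the set of eigenvalues and tolerates one more. We also deduce a convergence rate for Hölder functions that is unaffected by outlying eigenvalues.

In Section 3 we remove the extra eigenvalue for worst-case errors over Hölder classes. Section 4 treats finite precision arithmetic, and Section 5 lists limitations and open problems. Complete proofs are in the appendices.

## 2 Near optimality for arbitrary functions

For $y\in\mathcal I$, define the enlarged instance
$$A_y:=\begin{bmatrix}A&0\\0&y\end{bmatrix},\qquad b_+:=\begin{bmatrix}b\\ \|b\|_2\end{bmatrix}.$$
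It has the same spectral interval as the original one.

**Theorem 4.** For every symmetric $A$, every $b$, every $f:\mathcal I\to\mathbb R$ and every $k\ge1$, there is a $y\in\mathcal I$ such that
$$\mathsf{err}_k(f)\le\sqrt{k+1}\,\min_{\deg p<k}\|f(A_y)b_+-p(A_y)b_+\|_2 .$$
For each $k$, the factor $\sqrt{k+1}$ is the smallest possible.

The proof is short and is given in Appendix A. Without the extra coordinate, no prefactor depending only on $k$ is possible even for $f(x)=1/x$ [5].

Our main result shows that the factor $\sqrt{k+1}$ can be removed when the benchmark is the uniform error on the eigenvalues.

**Theorem 5.** For every symmetric $A$, every $b$, every $f:\mathcal I\to\mathbb R$ and every $k\ge1$,
$$\mathsf{err}_k(f)\le28\,\|b\|_2\,E^+_{\lfloor k/3\rfloor}(f;\Lambda)\tag{1}$$
and
$$\mathsf{err}_k(f)\le(10+2\log_2k)\,\|b\|_2\,E^+_{k-1}(f;\Lambda).\tag{2}$$
The order $\log k$ in (2) cannot be improved.

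We prove this in Appendix B. The function need not be continuous, the matrix may be singular or indefinite, and the bounds hold at every iteration.

### 2.1 Proof sketch

Suppose that $p$ has degree at most $m<k$ and approximates $f$ on $\Lambda$ to accuracy $\varepsilon>E_m^+(f;\Lambda)$. As in the interpolation theorem of Erdős and Turán [8], it suffices to bound $\sum_iw_i(f-p)(\theta_i)^2$. Here the $\theta_i$ are the Ritz values and the $w_i$ are their Gauss quadrature weights.

For each $i$, some polynomial $p_i$ is accurate on $\Lambda\cup\{\theta_i\}$. The difference $p_i-p$ is $O(\varepsilon)$ on the spectrum. It may be huge at $\theta_i$, but exactness of Gauss quadrature then forces $w_i$ to be tiny. This shows that each of the $k$ terms in the sum is $O(\varepsilon^2)$.

The difficulty is to bound the whole sum by $O(\varepsilon^2)$, because each term uses a different polynomial. We multiply $p_i-p$ by a polynomial that equals one at $\theta_i$ and decays along the spectrum. These multipliers must have bounded overlap, however irregular the spectrum is.

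We build them from the Chebyshev polynomial of the spectrum and measure their decay by the number of its zeros that have been passed. An alternation argument shows that only a bounded number of troublesome Ritz values lie between consecutive zeros. This gives (1).

For (2) there is no spare degree for multipliers. We instead use the sign pattern of the matrix that expresses the Ritz vectors in the eigenbasis of $A$.

### 2.2 Implications for other algorithms

The right-hand sides in Theorem 5 are lower bounds for more than Krylov methods.

**Corollary 6.** Fix $\Lambda$, $f:\mathcal I\to\mathbb R$ and $q\ge1$. Suppose that for each $y\in\mathcal I$ some deterministic algorithm has the following guarantee. For every symmetric $A'$ of any dimension with spectrum contained in $\Lambda\cup\{y\}$, and every $b'$, it computes $f(A')b'$ to accuracy $\varepsilon\|b'\|_2$, accessing $A'$ only through $q$ adaptively chosen matrix–vector products.

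Then, for every symmetric $A$ with spectrum $\Lambda$, every $b$ and every $k\ge3q$,
$$\mathsf{err}_k(f)\le28\,\varepsilon\|b\|_2 .$$

The competing algorithm may be designed for $f$, and it may be told both $\Lambda$ and $y$. Lanczos-FA needs no spectral information.

Theorem 5 also turns polynomial approximation results into convergence rates, without any analysis of where the Ritz values lie. Here is an example. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$.

**Corollary 7.** There is an absolute constant $C$ with the following property. Let $0<\alpha\le1$, and suppose that $|f(x)-f(x')|\le|x-x'|^\alpha$ on $\mathbb R$. If $0\le\ell<d$ and $k\ge C(\ell+1)\log(\ell+2)$, then
$$\mathsf{err}_k(f)\le C\|b\|_2\left(\frac{\sigma_{\ell+1}}{k}\right)^{\alpha}.$$

Fact 3 gives this bound with $\sigma_1$ in place of $\sigma_{\ell+1}$. The cost of discarding the $\ell$ outliers depends on neither their size nor their separation. A related implicit deflation effect for spectral density estimation was analyzed in [2]. Both corollaries are proved in Appendix C.

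## 3 Near spectrum optimality for Hölder classes

The extra eigenvalue guards against functions that happen to look like polynomials on $\Lambda$. It is unnecessary when both errors are maximized over a smoothness class.

For $\alpha>0$, let $n=\lceil\alpha\rceil-1$ and
$$\mathcal F_\alpha:=\{f\in C^n(\mathbb R):|f^{(n)}(x)-f^{(n)}(x')|\le|x-x'|^{\alpha-n}\text{ for all }x,x'\}.$$

**Theorem 8.** For each $\alpha>0$ there are constants $C_\alpha$ and $L_\alpha$ such that, for every symmetric $A$, every $b$, and all integers $m\ge\alpha$ and $k\ge L_\alpha m$,
$$\sup_{f\in\mathcal F_\alpha}\mathsf{err}_k(f)\le C_\alpha\|b\|_2\sup_{f\in\mathcal F_\alpha}E_m(f;\Lambda).$$

Thus whatever approximation rate polynomials achieve for $\mathcal F_\alpha$ on a given spectrum, Lanczos-FA achieves it too, up to constant factors in error and degree.

The proof is in Appendix D. If polynomials approximate the whole class to accuracy about $\eta^\alpha$, then they resolve bumps of width $\eta$ on the spectrum. From this we construct a polynomial peak of width $\eta$ at any point $y$, including points in the gaps of the spectrum. The peak corrects an approximant at $y$ without spoiling it on $\Lambda$.

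## 4 Finite precision arithmetic

Greenbaum [11] bounded the finite precision error for $1/x$ by polynomial approximation on tiny intervals around the eigenvalues. For general functions, the bound on the whole interval in Fact 3 is known to survive rounding [13]. Whether stronger optimality guarantees also survive is asked in [1].

Let $\Lambda_\delta:=\Lambda+[-\delta,\delta]$. We use two properties of the computed $d\times k$ matrix $Q$ and symmetric tridiagonal matrix $T$.

- **(F1)** The columns of $Q$ have norm at most $2$, and $AQ=QT+re_k^{\mathsf T}+F$ for some vector $r$ and some matrix $F$ with $k^2\|F\|_{\mathrm F}\le\delta$.
- **(F2)** The matrix $T$ is the output of $k$ steps of exact Lanczos on some symmetric matrix whose spectrum lies in $\Lambda_\delta$.

Results of this form for Lanczos without reorthogonalization are due to Paige [15] and Greenbaum [11]. Chen [3, Theorem 3.2 and Section 5] proves both with $\delta=\mathrm{poly}(k)\,u\,\|A\|_2$, when the basic vector and matrix–vector operations have normwise relative accuracy $u\le1/(100k)$.

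**Theorem 9.** Let $k\ge3$ and $\delta>0$, and assume (F1) and (F2). Let $q_1$ be the first column of $Q$. If $f:[\lambda_{\min}-\delta,\lambda_{\max}+\delta]\to\mathbb R$ is $L$-Lipschitz on $\Lambda_\delta$, then
$$\|f(A)q_1-Qf(T)e_1\|_2\le57\sqrt k\;E^+_{\lfloor k/3\rfloor}(f;\Lambda_\delta)+L\delta .$$

Here $Qf(T)e_1$ is formed exactly from the computed $Q$ and $T$. The Lipschitz condition is needed only on $\Lambda_\delta$, so jumps between the intervals are allowed. The proof is in Appendix E.

## 5 Outlook

**Individual functions.** Our bounds do not give instance optimality on the original problem, and they do not imply the sharp Stieltjes bound of [5]. They are also uninformative when $f$ has a pole in $\mathcal I$, unless $f$ is first truncated away from the spectrum. It would be useful to know which individual functions have $E_m^+$ comparable to $E_m$ on every spectrum.

**Lower bounds on the original spectrum.** Is a constant multiple of $E^+_{O(k)}(f;\Lambda)$ always attained by Lanczos-FA on an instance with spectrum $\Lambda$ itself? A positive answer would extend Greenbaum's sharpness theorem for conjugate gradients [10] to all functions.

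**Other algorithms and matrices.** Corollary 6 is proved only for deterministic competitors. Our arguments also rely on a real spectrum and positive quadrature weights, so they do not apply to the Arnoldi method.

## Appendix A. Proof of Theorem 4

### A.1 Notation

Normalize $\|b\|_2=1$. Let $\mu=\sum_j(u_j^{\mathsf T}b)^2\delta_{\lambda_j}$, so that $\|g(A)b\|_2^2=\int g^2\,d\mu$. Let $S\subseteq\Lambda$ be the support of $\mu$, and write $\|g\|_X=\sup_X|g|$.

If $|S|\le k$, then Lanczos-FA is exact. We therefore assume $|S|>k$ in Appendices A and B.

Let $\theta_1<\dots<\theta_k$ be the Ritz values. Let $w_i$ be the squared first entry of the corresponding unit eigenvector of $T$. The following facts are classical [9, 17].

**Fact 10.** The $w_i$ are positive and sum to one, and the $\theta_i$ lie in $[\min S,\max S]$. Moreover:

1. $\sum_iw_iP(\theta_i)=\int P\,d\mu$ whenever $\deg P\le2k-1$.
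2. $\mathsf{lan}_k(p)=p(A)b$ whenever $\deg p<k$.
3. A point of $S$ lies strictly between any two Ritz values.

By part 2, every $p$ of degree less than $k$ satisfies
$$\|\mathsf{lan}_k(f)-p(A)b\|_2^2=\|(f-p)(T)e_1\|_2^2=\sum_iw_i(f-p)(\theta_i)^2.\tag{3}$$
By part 1, every complex polynomial $P$ of degree less than $k$ satisfies
$$w_i|P(\theta_i)|^2\le\int|P|^2\,d\mu .\tag{4}$$
Equality holds in (4) for the Lagrange polynomial $\ell_i$, which has degree $k-1$, equals one at $\theta_i$, and vanishes at the other Ritz values.

### A.2 The bound and its sharpness

Let $p^*$ be the best approximation to $f$ in $L^2(\mu)$ of degree less than $k$. Put $h=f-p^*$ and $e^2=\int h^2d\mu$. Orthogonality and (3) give
$$\mathsf{err}_k(f)^2=e^2+\sum_iw_ih(\theta_i)^2 .$$

Let $M_i$ be the optimal Krylov error for $(A_{\theta_i},b_+)$. Write a competing polynomial as $p^*+P$. By (4) and its equality case,
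$$\begin{aligned}
M_i^2&=e^2+\min_{\deg P<k}\Big(\int P^2d\mu+(h(\theta_i)-P(\theta_i))^2\Big)\\
&=e^2+\min_{t\in\mathbb R}\big(w_it^2+(h(\theta_i)-t)^2\big)
=e^2+\frac{w_i}{1+w_i}h(\theta_i)^2 .
\end{aligned}$$
Since $\sum_i(1+w_i)=k+1$, we obtain
$$\mathsf{err}_k(f)^2=e^2+\sum_i(1+w_i)(M_i^2-e^2)\le(k+1)\max_iM_i^2 .$$

For sharpness, take an instance in which no Ritz value is an eigenvalue, such as the one in Appendix B.5. Let $f(\theta_i)=\sqrt{1+1/w_i}$, and let $f$ vanish elsewhere. Then $\mathsf{err}_k(f)^2=k+1$ and every $M_i$ equals one. The optimal error for any other $y$ is zero. ∎

## Appendix B. Proof of Theorem 5

### B.1 Reduction to polynomial growth

For $0\le m<k$, define
$$\rho_m(y):=\max\{|P(y)|:P\text{ real},\ \deg P\le m,\ \|P\|_S\le1\},\qquad R_m^2:=\sum_iw_i\rho_m(\theta_i)^2 .$$

**Lemma 11.** Let $X\supseteq S$ be compact and let $\varepsilon>E_m^+(f;X)$. If $\deg p\le m$ and $\|f-p\|_X\le\varepsilon$, then
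$$\|(f-p)(T)e_1\|_2\le(1+2R_m)\varepsilon .$$

*Proof.* For each $i$, choose $p_i$ of degree at most $m$ with $|f-p_i|\le\varepsilon$ on $X\cup\{\theta_i\}$. Then $\|p_i-p\|_S\le2\varepsilon$, so
$$|f(\theta_i)-p(\theta_i)|\le\varepsilon+2\varepsilon\rho_m(\theta_i).$$
Now apply (3) and Minkowski's inequality. ∎

Taking $X=\Lambda$ and using the triangle inequality gives
$$\mathsf{err}_k(f)\le(2+2R_m)\,E_m^+(f;\Lambda).\tag{5}$$
It remains to prove that $R_m\le13$ when $3m\le k$, and that $R_{k-1}\le4+\log_2k$. Since $R_0=1$, we assume $m\ge1$.

### B.2 Separating the Ritz values

Let $V$ be the monic polynomial of degree $m$ with the least uniform norm on $S$, rescaled so that $\|V\|_S=1$. By the alternation theorem [16], $V$ takes the values $\pm1$ alternately at points $x_0<\dots<x_m$ of $S$.

We recall the resulting band structure; see also [6]. For $-1<t<1$, the polynomial $V-t$ has one simple zero in each $(x_{j-1},x_j)$ and no other complex zeros. Hence
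$$\{z\in\mathbb C:V(z)\in[-1,1]\}=B_1\cup\dots\cup B_m,$$
where each $B_j\subseteq[x_{j-1},x_j]$ is a closed interval containing one zero $z_j$ of $V$.

Let $G_j$ be the open, possibly empty, interval between $B_j$ and $B_{j+1}$. We call the $B_j$ and $G_j$ *cells*. The cells cover $[\min S,\max S]$, and no $G_j$ meets $S$.

Call a Ritz value $\theta$ *exposed* if $\rho_m(\theta)>3$.

**Lemma 12.** Each cell contains at most one exposed Ritz value.

*Proof.* For $G_j$ this follows from part 3 of Fact 10.

Suppose that $B_j$ contains exposed Ritz values $\theta<\theta'$. Choose $x^*\in S$ with $\theta<x^*<\theta'$. Changing the sign of $V$ if necessary, assume $V(x_{j-1})=-1$ and $V(x_j)=1$. Reflecting the real line and negating $V$ preserves this arrangement, so we may also assume $V(x^*)\ge0$.

Since $\theta'$ is exposed, there is a real $P$ of degree at most $m$ with $\|P\|_S<1$ and $P(\theta')>3$. Set
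$$D(x):=V(x)-\tfrac12\big(P(x)-P(x^*)\big).$$
The subtracted term has modulus less than one on $S$. Thus $D$ has the sign of $V$ at every alternation point, and it has a zero between any two consecutive ones. Furthermore,
$$D(x_{j-1})<0,\qquad D(x^*)\ge0,\qquad D(\theta')<0,\qquad D(x_j)>0 .$$
So $D$ has at least two distinct zeros in $(x_{j-1},x_j)$, and at least $m+1$ in total. This is impossible for a nonzero polynomial of degree at most $m$. ∎

### B.3 Localizing and combining

**Lemma 13.** For every real $y$ there is a complex polynomial $\phi_y$ of degree at most $m-1$, with $\phi_y(y)=1$, that has the following property. If $x\in S$ and at least $n$ zeros of $V$ lie in the closed interval between $x$ and $y$, then
$$|\phi_y(x)|^2\le\frac94\min\Big\{1,\frac{\ln25}{n}\Big\}.$$
For $n=0$ the minimum is understood to be one.

*Proof.* Let $M=\max\{1,|V(y)|\}$. Choose $r>0$ such that $\zeta=y+\mathrm ir$ satisfies $|V(\zeta)|=5M$. Define the polynomial
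$$\phi_y(x):=\frac{V(x)-V(\zeta)}{V(y)-V(\zeta)}\cdot\frac{y-\zeta}{x-\zeta}.$$
Then $\phi_y(y)=1$, and for $x\in S$,
$$|\phi_y(x)|\le\frac{6M}{4M}\cdot\frac r{|x-\zeta|}\le\frac32 .$$
Every zero $z_j$ between $x$ and $y$ satisfies $|z_j-\zeta|\le|x-\zeta|$. Therefore
$$\frac{n\,r^2}{|x-\zeta|^2}\le\Sigma:=\sum_{j=1}^m\frac{r^2}{|z_j-\zeta|^2},$$
and it suffices to prove $\Sigma\le\ln25$.

If $|V(y)|\ge1$, the inequality $t/(1+t)\le\ln(1+t)$ gives
$$\Sigma\le\sum_j\ln\Big(1+\frac{r^2}{(y-z_j)^2}\Big)=\ln\frac{|V(\zeta)|^2}{|V(y)|^2}=\ln25 .$$

If $|V(y)|<1$, then $|V(\zeta)|=5$. On the upper half-plane, $V$ omits $[-1,1]$. Hence $V=\cosh H$ there, with $H$ analytic and $\operatorname{Re}H>0$. The Schwarz–Pick lemma gives $r|H'(\zeta)|\le\operatorname{Re}H(\zeta)$. We also have
$$\sinh(\operatorname{Re}H(\zeta))\le|V(\zeta)|=5,\qquad|\sinh H(\zeta)|=|V(\zeta)^2-1|^{1/2}\le\sqrt{26}.$$
Consequently,
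$$\Sigma=-r\operatorname{Im}\frac{V'(\zeta)}{V(\zeta)}\le\frac{\sqrt{26}}5\operatorname{arsinh}5<2.4<\ln25 .\qquad∎$$

*Proof of (1).* Let $m=\lfloor k/3\rfloor$. Fix $x\in S$, say $x\in B_j$.

Apart from the five cells $B_{j-1},G_{j-1},B_j,G_j,B_{j+1}$, every cell is one of
$$G_{j+n},\quad B_{j+n+1},\quad G_{j-n-1},\quad B_{j-n-1}$$
for some $n\ge1$. At least $n$ zeros of $V$ separate each of these four cells from $x$. Write $s=\ln25$. Lemmas 12 and 13 give
$$\sum_{\theta_i\text{ exposed}}|\phi_{\theta_i}(x)|^4\le\frac{81}{16}\Big(5+4\sum_{n\ge1}\min\Big\{1,\frac{s^2}{n^2}\Big\}\Big)\le\frac{81}{16}(5+8s)<156.\tag{6}$$
Here we bounded the series by $\int_0^\infty\min\{1,s^2/t^2\}\,dt=2s$.

Let $P_i$ attain $\rho_m(\theta_i)$. The polynomial $P_i\phi_{\theta_i}^2$ has degree at most $3m-2<k$. By (4),
$$w_i\rho_m(\theta_i)^2\le\int|P_i|^2|\phi_{\theta_i}|^4\,d\mu\le\int|\phi_{\theta_i}|^4\,d\mu .$$
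By (6), the exposed Ritz values contribute at most $156$ to $R_m^2$. The others contribute at most $9$. Thus $R_m\le\sqrt{165}<13$, and (5) proves (1). ∎

### B.4 The bound without loss of degree

The polynomials $\psi_i=\ell_i/\sqrt{w_i}$ are orthonormal in $L^2(\mu)$. For $\deg P<k$, Gauss quadrature gives $\int P\psi_i\,d\mu=\sqrt{w_i}P(\theta_i)$. Hence
$$\sqrt{w_i}\,\rho_{k-1}(\theta_i)\le\int|\psi_i|\,d\mu .$$
Define $U_{x,i}=\sqrt{\mu(\{x\})}\,\psi_i(x)$ for $x\in S$. This matrix has orthonormal columns. Since $(\sqrt{\mu(\{x\})})_{x\in S}$ is a unit vector, $R_{k-1}\le\big\||U|\big\|_2$, where $|U|$ is the entrywise absolute value.

For $x\ne\theta_i$, the entry $U_{x,i}$ has the form $\alpha_x\gamma_i/(x-\theta_i)$. After changing signs of rows and columns, it is either zero or has the sign of $x-\theta_i$. We now use the standard dyadic argument for triangular truncation; see [12].

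The Ritz values and the open intervals they determine split $\mathbb R$ into $2k+1$ pieces. Label the pieces from left to right by increasing binary strings of length $t=\lceil\log_2(2k+1)\rceil$. Group the entries $(x,i)$ by the first bit in which the labels of $x$ and $\theta_i$ differ. Put the entries with $x=\theta_i$ in one further group.

Consider the group for bit $j$. Fixing the first $j$ bits of the label of $x$ fixes the first $j$ bits of the label of $\theta_i$, and also the sign of $x-\theta_i$. The group therefore consists of submatrices of $U$, each of constant sign, with pairwise disjoint rows and pairwise disjoint columns. Its contribution to $|U|$ has norm at most one. The same holds for the last group, whose blocks are single entries. It follows that
$$R_{k-1}\le t+1\le4+\log_2k .$$
Together with (5), this proves (2). ∎

### B.5 The logarithm is necessary

Let $S=\Lambda=\{\cos(j\pi/k):0\le j\le k\}$. Give the two endpoints weight $1/(2k)$ and the other points weight $1/k$. This is the Gauss–Lobatto rule for the arcsine measure, which is exact through degree $2k-1$. So the Ritz values are the zeros of $C_k(x)=\cos(k\arccos x)$, and $w_i=1/k$.

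Let $f=0$ on $\Lambda$ and $f=\rho_{k-1}$ elsewhere. Then $E_{k-1}^+(f;\Lambda)\le1$, while $\mathsf{err}_k(f)=R_{k-1}$ by (3).

Suppose that $\deg P\le k$ and $\|P\|_S\le1$. Then $P-\big(\int PC_k\,d\mu\big)C_k$ has degree less than $k$, has norm at most two on $S$, and agrees with $P$ at every Ritz value. Hence $2\rho_{k-1}(\theta_i)$ is at least the Lebesgue function of $S$ at $\theta_i$. Keeping only the interior nodes gives
$$2\rho_{k-1}(\theta_i)\ge\sum_{j=1}^{k-1}\frac{\sqrt{1-\theta_i^2}}{k\,|\theta_i-\cos(j\pi/k)|}.$$
Since cosine is $1$-Lipschitz, this sum is $\Omega(\log k)$ whenever $|\theta_i|\le1/2$. A constant fraction of the Ritz values lie in that range, so $R_{k-1}=\Omega(\log k)$. ∎

## Appendix C. Proofs of Corollaries 6 and 7

### C.1 Proof of Corollary 6

Fix $y$ and let $X=\Lambda\cup\{y\}$. By (1), it suffices to show that $E_q(f;X)\le\varepsilon$. We use a resisting oracle in the manner of Nemirovsky [14].

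By [1, Appendix C], which follows [10], there are a symmetric matrix $J$ with spectrum contained in $X$ and a unit vector $b_0$ such that
$$\min_{\deg p\le q}\|f(J)b_0-p(J)b_0\|_2=E_q(f;X).$$
Restricting to the invariant subspace generated by $b_0$, we may take $J$ to be an unreduced $n\times n$ tridiagonal matrix and $b_0=e_1$.

We build an orthonormal basis of $\mathbb R^{(q+2)n}$ consisting of chains $0,\dots,q+1$, each of length $n$. The matrix $A'$ will act as $J$ on each chain. The first vector of chain $0$ is $b'$. After $s$ queries, we will have fixed the first $\min\{s+1,n\}$ vectors of each of the chains $0,\dots,s$.

Given the next query $v$, choose the first vector of chain $s+1$ so that $v$ lies in the span of the fixed vectors. Then fix further orthonormal vectors until each of the chains $0,\dots,s+1$ has $\min\{s+2,n\}$ of them. Because $J$ is tridiagonal, this determines $A'v$.

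After $q$ queries, choose the first vector of chain $q+1$ so that the output also lies in the span of the fixed vectors. Complete the basis arbitrarily. The projection of the output onto chain $0$ lies in $\mathcal K_{q+1}(A',b')$, while $f(A')b'$ lies entirely in the span of chain $0$. The error is therefore at least $E_q(f;X)$. ∎

### C.2 Proof of Corollary 7

If $\sigma_{\ell+1}=0$, then $|\Lambda|\le\ell+1$ and Lanczos-FA is exact. Otherwise, rescale so that $\sigma_{\ell+1}=1$, and subtract a constant so that $f(0)=0$. Constants in this proof are absolute.

Fix $y$. Let $t_1,\dots,t_s$, with $s\le\ell+1$, be the points of $\Lambda\cup\{y\}$ outside $[-1,1]$. Put $n=\lfloor k/10\rfloor$. We may assume $n\ge2(\ell+1)$.

Jackson's theorem [16] gives a polynomial $q$ of degree at most $n$ with $|f-q|=O(n^{-\alpha})$ on $[-3,3]$. Bernstein's growth inequality then gives $|q(z)|=O(|z|^n)$ for $|z|\ge2$. The entire function
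$$g(z)=\frac n{\sqrt\pi}\int_{\mathbb R}f(t)e^{-n^2(z-t)^2}dt$$
satisfies $|f-g|=O(n^{-\alpha})$ on $\mathbb R$, and $|g(z)|=O(1+|z|)$ when $|\operatorname{Im}z|\le1/n$.

Form the union of the open discs of radius $1/n$ about the $t_i$. Let $\Omega$ consist of those components that contain some $t_i$ with $|t_i|>3$. Each component has diameter at most $2s/n\le1$, so $|z|\ge2$ on $\overline\Omega$. The boundary $\partial\Omega$ has length at most $\pi$ and stays at distance at least $1/n$ from every $t_i$.

Set $N=n+s+\lceil(s+1)\log_2(2n)\rceil$ and $\omega(z)=z^N\prod_i(z-t_i)$. Define
$$p(x):=q(x)+\sum_{t_i\in\Omega}\frac{(g-q)(t_i)\,\omega(x)}{\omega'(t_i)(x-t_i)} .$$
Then $p=g$ at the $t_i$ in $\Omega$. At the remaining $t_i$, which lie in $[-3,3]$, we have $p=q$. For $|x|\le1$, the residue theorem gives
$$p(x)-q(x)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{\omega(x)}{\omega(z)}\,\frac{g(z)-q(z)}{x-z}\,dz .$$
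On the contour, $|x-z|\ge1$ and
$$\frac{|x-t_i|}{|z-t_i|}\le1+n|x-z|\le2n|z| .$$
The integrand is thus $O\big((2n)^s|z|^{n+s-N}\big)=O(1/n)$.

Hence $|f-p|=O(n^{-\alpha})$ on $\Lambda\cup\{y\}$. Finally, $\deg p\le N+s\le k/3$ when $k\ge C(\ell+1)\log(\ell+2)$ with $C$ large enough. Apply (1). ∎

## Appendix D. Proof of Theorem 8

All implied constants in this appendix depend only on $\alpha$. Fix
$$\varepsilon>\sup_{f\in\mathcal F_\alpha}E_m(f;\Lambda).$$
Choose a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Choose $\gamma>0$ with $\gamma\chi\in\mathcal F_\alpha$. Then $\gamma D^\alpha\chi((x-a)/D)$ belongs to $\mathcal F_\alpha$ for all $a$ and all $D>0$. Define $\eta>0$ by $\varepsilon=\gamma\eta^\alpha/4$.

Call a polynomial $\phi$ a *peak at $y$* if it has degree $O(m)$ and
$$\phi(y)=1,\qquad|\phi(x)|\lesssim\frac\eta{\eta+|x-y|}\quad\text{for all }x\in\Lambda .$$

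**Lemma 14.** There is a complex peak at every $a\in\Lambda$.

*Proof.* If every point of $\Lambda$ is at distance less than $\eta$ from $a$, use the constant one. Otherwise, let $a'$ be a point of $\Lambda$ nearest to $a$ among those at distance at least $\eta$, and put $D=|a'-a|$.

By the choice of $\varepsilon$, some real polynomial $u$ of degree at most $m$ satisfies
$$\big|u(x)-\chi((x-a)/D)\big|\le\tfrac14(\eta/D)^\alpha\le\tfrac14\qquad(x\in\Lambda).$$
In particular, $\|u\|_\Lambda\le5/4$, $u(a)\ge3/4$ and $|u(a)-u(a')|\ge1/2$.

By the Schwarz lemma, $|u(z)-u(a)|\ge4$ at some point $z$ with $|z-a|\le8D$. Thus $|u(z)|\ge5/2$. Since $u$ is real, we may take $\operatorname{Im}z\ge0$.

Let $v$ be obtained from $u$ by conjugating each zero that lies in the upper half-plane. Then $|v|=|u|$ on $\mathbb R$. In the closed upper half-plane, $|v|\ge|u|$, and $|v|$ is nondecreasing along upward vertical rays. Therefore $\zeta=\operatorname{Re}z+8\mathrm iD$ satisfies $|v(\zeta)|\ge5/2\ge2\|v\|_\Lambda$. The polynomial
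$$\psi(x):=\frac{v(x)-v(\zeta)}{v(a)-v(\zeta)}\cdot\frac{a-\zeta}{x-\zeta}$$
has $\psi(a)=1$, and on $\Lambda$ it satisfies
$$|\psi(x)|\le3\,\frac{|a-\zeta|}{|x-\zeta|}\lesssim\frac D{D+|x-a|}.$$

Set $\phi=\psi\cdot(u/u(a))^{\lceil1/\alpha\rceil}$. At points of $\Lambda$ with $|x-a|<\eta$, it is $O(1)$. At all other points of $\Lambda$ we have $|x-a|\ge D$, so $|u(x)/u(a)|\le(\eta/D)^\alpha$. There,
$$|\phi(x)|\lesssim\frac\eta{D+|x-a|}\le\frac\eta{\eta+|x-a|}.\qquad∎$$

**Lemma 15.** There is a real peak at every $y\in\mathcal I\setminus\Lambda$.

*Proof.* Let $a_1<y<a_2$ be the neighboring points of $\Lambda$. By symmetry, assume $y-a_1\le a_2-y$. Put
$$\tau(x):=1+\operatorname{dist}(x,[a_1,a_2])/\eta .$$
Let $\phi_1,\phi_2$ be peaks at $a_1,a_2$. On the real line, $P=|\phi_1|^4+|\phi_2|^4$ is a polynomial of degree $O(m)$. It satisfies $P(a_1),P(a_2)\ge1$, and $P\lesssim\tau^{-4}$ on $\Lambda$.

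We first make $P$ large throughout the gap. Write $P(x)=c\prod_l|x-\xi_l|$ for real $x$. Let $L_l$ be the affine function that agrees with $|x-\xi_l|$ at $a_1$ and $a_2$. Outside $(a_1,a_2)$, convexity gives $L_l(x)\le|x-\xi_l|$. The slope of $L_l$ has modulus at most one, so also
$$L_l(x)\ge|a_1-\xi_l|-|x-a_1|\ge-|x-\xi_l| .$$
Hence $\widetilde P=c\prod_lL_l$ satisfies $|\widetilde P|\le P$ on $\Lambda$. On $[a_1,a_2]$ it is positive and log-concave, and it agrees with $P$ at the endpoints. Thus $\widetilde P(y)\ge1$.

Now put $d_i=\eta+|y-a_i|$, so that $\eta\le d_1\le d_2$ and $a_2-a_1+\eta\le2d_2$. Define
$$g_1(x)=\frac{x-a_1+\eta}{d_1},\qquad g_2(x)=\frac{a_2-x+\eta}{d_2}.$$
Both equal one at $y$. Moreover:

- For $x\le a_1$, we have $|g_1|\le\tau\eta/d_1$, $|g_2|\le2\tau$ and $\eta+|x-y|\le\tau d_1$.
- For $x\ge a_2$, we have $|g_1|\le2\tau d_2/\eta$, $|g_2|\le\tau\eta/d_2$ and $\eta+|x-y|\le\tau d_2$.

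In both cases,
$$|g_1g_2^2|\le\frac{4\tau^4\eta}{\eta+|x-y|}.$$
So $g_1g_2^2\widetilde P/\widetilde P(y)$ is a peak at $y$. ∎

*Proof of Theorem 8.* Fix $f\in\mathcal F_\alpha$ and $y\in\mathcal I\setminus\Lambda$. Choose $p$ of degree at most $m$ with $\|f-p\|_\Lambda\le\varepsilon$. Let $q$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil\alpha\rceil-1$, so that $|f(x)-q(x)|\le|x-y|^\alpha$. With $\phi$ a real peak at $y$, set
$$\widetilde p:=p+(q-p)\phi^{\lceil\alpha\rceil}.$$
This polynomial has degree $O(m)$ and satisfies $\widetilde p(y)=f(y)$. On $\Lambda$,
$$|\widetilde p-p|\lesssim\big(\varepsilon+|x-y|^\alpha\big)\Big(\frac\eta{\eta+|x-y|}\Big)^{\lceil\alpha\rceil}\le\varepsilon+\eta^\alpha\lesssim\varepsilon .$$
For $y\in\Lambda$, the polynomial $p$ already suffices. Hence $E^+_{O(m)}(f;\Lambda)\lesssim\varepsilon$ for every $f\in\mathcal F_\alpha$. Apply (1), and let $\varepsilon$ decrease to $\sup_fE_m(f;\Lambda)$. ∎

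## Appendix E. Proof of Theorem 9

Let $m=\lfloor k/3\rfloor$ and $\varepsilon>E_m^+(f;\Lambda_\delta)$. Choose $p$ of degree at most $m$ with $\|f-p\|_{\Lambda_\delta}\le\varepsilon$.

Apply Lemma 11, with $X=\Lambda_\delta$ and $R_m\le13$, to the exact Lanczos run in (F2). This gives
$$\|(f-p)(T)e_1\|_2\le27\varepsilon .\tag{7}$$
Gauss quadrature for the same run gives
$$\|P(T)e_1\|_2\le\|P\|_{\Lambda_\delta}\qquad(\deg P<k).\tag{8}$$
If that run terminates at step $k$, then the eigenvalues of $T$ lie in $\Lambda_\delta$, and (7) and (8) are immediate.

For each eigenpair $(\lambda_j,u_j)$ of $A$, let
$$P_j(t):=\frac{p(t)-p(\lambda_j)}{t-\lambda_j}.$$
By (F1),
$$u_j^{\mathsf T}Q(\lambda_jI-T)=(u_j^{\mathsf T}r)e_k^{\mathsf T}+u_j^{\mathsf T}F .$$
Multiply on the right by $P_j(T)e_1$. Since $\deg P_j\le k-2$ and $T$ is tridiagonal, $e_k^{\mathsf T}P_j(T)e_1=0$. Hence
$$u_j^{\mathsf T}\big(p(A)q_1-Qp(T)e_1\big)=u_j^{\mathsf T}FP_j(T)e_1 .\tag{9}$$

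We next bound $P_j$ on $\Lambda_\delta$. If $t\in\Lambda_\delta$ and $|t-\lambda_j|\ge\delta$, then $|P_j(t)|\le L+2\varepsilon/\delta$. On $[\lambda_j-\delta,\lambda_j+\delta]$ we have $|p-f(\lambda_j)|\le L\delta+\varepsilon$. Markov's inequality for polynomials [16] therefore bounds $|p'|$, and hence $|P_j|$, by $m^2(L+\varepsilon/\delta)$ on that interval. Together,
$$\|P_j\|_{\Lambda_\delta}\le k^2(L+\varepsilon/\delta).$$

Sum the squares of (9) over $j$ and use (8) and (F1):
$$\|p(A)q_1-Qp(T)e_1\|_2\le\|F\|_{\mathrm F}\,k^2(L+\varepsilon/\delta)\le L\delta+\varepsilon .$$
Finally, $\|q_1\|_2\le2$ and $\|Q\|_2\le2\sqrt k$. With (7), the triangle inequality gives
$$\|f(A)q_1-Qf(T)e_1\|_2\le2\varepsilon+(L\delta+\varepsilon)+54\sqrt k\,\varepsilon\le57\sqrt k\,\varepsilon+L\delta .$$
Let $\varepsilon$ decrease to $E_m^+(f;\Lambda_\delta)$. ∎
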